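\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Convergence Proof for\\ Lipschitz-Free Mirror Descent Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof of the weak ergodic convergence theorem of Yuan and Alkousa \cite{YA} for the Lipschitz-free mirror descent method is given, with the same constant and the full range of parameters. All the weights are handled by one estimate, and monotonicity of the step sizes is not used. The same bound is therefore obtained for the unmodified Nesterov step size.

\medskip
\noindent\textbf{Keywords} Mirror descent $\cdot$ Adaptive step size $\cdot$ Weighted averaging $\cdot$ Non-smooth convex optimization

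\noindent\textbf{Mathematics Subject Classification} 90C25, 90C30
\end{abstract}

\section{Introduction}

The mirror descent method \cite{NY,BT} minimizes a convex function by subgradient steps in which a Bregman divergence plays the role of the squared Euclidean distance. When this divergence and the subgradients are bounded, step sizes of order $1/\sqrt{k}$ and a suitable average of the first $N$ iterates give the optimal rate $O(N^{-1/2})$, see \cite{Zinkevich,NL}. Zhu et al.\ \cite{Zhu} proved this rate for a family of weighted averages in the Euclidean case, a property known as weak ergodic convergence, and Alkousa et al.\ \cite{Alkousa} treated mirror descent.

Xia et al.\ \cite{Xia} replaced the Lipschitz constant in the step size by a running maximum formed from the observed subgradients. Yuan and Alkousa \cite{YA} carried their theorem over to mirror descent, and Zhu et al.\ \cite{Gliding} later extended it to the subgradient gliding method. In these three papers the bound is proved by the same scheme, which depends on the ratio of weight to step size being non-decreasing.

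In this note, we prove the main theorem of \cite{YA} without that scheme. The tools are classical. The one-step inequality comes from \cite{CT,BT}, and telescoping with increasing multipliers on a bounded set appears in \cite{Zinkevich,NL,Zhu}. Summing normalized gaps first, and bounding the subgradient norms afterwards, is the usual treatment of normalized subgradient methods, see Nesterov \cite[Section 3.2.3]{Nesterov}, Levy \cite{Levy} and Orabona \cite{Orabona}. What we add is the two-sided comparison \eqref{sandwich} of the weights. Since optimality gaps are non-negative, it reduces the whole theorem to one such sum.

\section{Preliminaries on the mirror descent method}

We work in the setting of \cite{YA}. The set $Q$ is a compact convex subset of a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The function $\psi:Q\to\mathbb{R}$ is differentiable and $\sigma$-strongly convex, $\sigma>0$, so its Bregman divergence satisfies
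\begin{equation}\label{breg}
V_\psi(x,y):=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle\ge\frac{\sigma}{2}\|x-y\|^2\qquad\forall x,y\in Q.
\end{equation}
Throughout, $x^*$ is a solution of the problem under consideration, and the following assumption of \cite{YA} is in force.

\begin{assumption}\label{bounded}
A number $R>0$ is given with $V_\psi(x^*,x)\le R$ for all $x\in Q$.
\end{assumption}

\section{Convergence analysis for the constrained problem}

Let $f:Q\to\mathbb{R}$ be convex and continuous. To solve $\min_{x\in Q}f(x)$, the mirror descent method starts from $x^1\in Q$ and, for $k=1,\dots,N$, takes a subgradient $g_k\in\partial f(x^k)$ and sets
\begin{equation}\label{md}
x^{k+1}=\arg\min_{x\in Q}\Big\{\langle g_k,x\rangle+\frac{1}{\gamma_k}V_\psi(x,x^k)\Big\}.
\end{equation}
We assume $g_1\neq0$. Otherwise $x^1$ is optimal and the first step size below is undefined.

\subsection{The role of monotonicity in the earlier analysis}

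The proofs in \cite{Xia,YA,Gliding} start from an inequality for $\gamma_k(f(x^k)-f(x^*))$ and multiply it by $\omega_k/\gamma_k$, so that the desired weight $\omega_k$ appears exactly. These multipliers depend on the trajectory, and they must be non-decreasing for the sum to telescope. The outcome is the intermediate bound
\[
\Big(R\,\frac{\omega_N}{\gamma_N}+\frac{1}{2\sigma}\sum_{k=1}^N\omega_k\gamma_k\|g_k\|_*^2\Big)\Big/\sum_{k=1}^N\omega_k .
\]
Its three trajectory-dependent parts are then estimated twice, once for each of the two kinds of weights in \eqref{weights} below.

It is enough, however, to produce a coefficient that dominates the weight, and a fixed power of $k$ is a multiplier that does so. This removes the monotonicity check, the intermediate bound, and both rounds of estimates.

\subsection{Weak ergodic convergence}

\begin{theorem}[{\cite[Theorem 1]{YA}}]\label{main}
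Fix $a\in[0,1]$ and $m\ge-1$, and run \eqref{md} with
\begin{equation}\label{steps}
\gamma_k=\frac{\sqrt{2\sigma R}}{G_kk^{a/2}},\qquad
G_k=\max\big\{G_{k-1},\,\|g_k\|_*k^{\frac{1-a}{2}}\big\},\qquad G_0=-\infty .
\end{equation}
Put $M=\max_{1\le k\le N}\|g_k\|_*$ and
\begin{equation}\label{weights}
\widehat{x}=\frac{\sum_{k=1}^N\omega_kx^k}{\sum_{k=1}^N\omega_k},\qquad
\omega_k=\begin{cases}\gamma_k^{-m},&-1\le m\le0,\\ k^{m/2},&m>0.\end{cases}
\end{equation}
Then
\begin{equation}\label{bound}
f(\widehat{x})-f(x^*)\le M\sqrt{\frac{R}{2\sigma}}\cdot
\frac{N^{\frac{m+1}{2}}+\sum_{k=1}^Nk^{\frac{m-1}{2}}}{\sum_{k=1}^Nk^{\frac m2}}.
\end{equation}
\end{theorem}

\begin{proof}
Write $\Delta_k=f(x^k)-f(x^*)\ge0$ and $V_k=V_\psi(x^*,x^k)\in[0,R]$. In terms of $L_k=\max_{j\le k}(j/k)^{\frac{1-a}{2}}\|g_j\|_*>0$, the rule \eqref{steps} reads
\begin{equation}\label{band}
\gamma_k=\frac{\sqrt{2\sigma R}}{L_k\sqrt{k}},\qquad\text{where}\quad\|g_k\|_*\le L_k\le M .
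\end{equation}

\emph{One step.} The point $x^{k+1}$ minimizes $\Phi(x)=\gamma_k\langle g_k,x-x^k\rangle+V_\psi(x,x^k)$ over $Q$. Since $\Phi-\psi$ is affine, $\Phi$ and $\psi$ have the same Bregman divergence, so
\begin{equation}\label{phi}
\Phi(x^*)-\Phi(x^{k+1})-V_{k+1}=\langle\nabla\Phi(x^{k+1}),x^*-x^{k+1}\rangle .
\end{equation}
The right-hand side is non-negative by minimality. The subgradient inequality gives $\Phi(x^*)\le V_k-\gamma_k\Delta_k$. With $r=\|x^{k+1}-x^k\|$, \eqref{breg} and \eqref{band} give $\Phi(x^{k+1})\ge\frac{\sigma}{2}r^2-r\sqrt{2\sigma R/k}\ge-R/k$. Hence
\begin{equation}\label{onestep}
\gamma_k\Delta_k\le V_k-V_{k+1}+\frac{R}{k}.
\end{equation}

\emph{Summation.} Let $p_0=0$ and $p_k=k^{\frac{m+1}{2}}$ for $k\ge1$. Since $p_{k-1}\le p_k$ and $0\le V_k\le R$,
\begin{equation}\label{telescope}
\sum_{k=1}^Np_k(V_k-V_{k+1})\le\sum_{k=1}^N\big[p_k(R-V_{k+1})-p_{k-1}(R-V_k)\big]\le Rp_N .
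\end{equation}

\emph{Weights.} Up to a positive factor independent of $k$, which does not affect $\widehat{x}$, the weight $\omega_k$ equals $w_k=k^{m/2}(M/L_k)^\theta$ with $\theta=\max\{0,-m\}$. Since $M/L_k\ge1$ and $0\le\theta\le1$,
\begin{equation}\label{sandwich}
k^{m/2}\le w_k\le k^{m/2}\frac{M}{L_k}=\frac{M}{\sqrt{2\sigma R}}\,p_k\gamma_k .
\end{equation}
Apply Jensen's inequality, then \eqref{sandwich} with $\Delta_k\ge0$, and finally \eqref{onestep} and \eqref{telescope}:
\[
f(\widehat{x})-f(x^*)\le\frac{\sum_{k=1}^Nw_k\Delta_k}{\sum_{k=1}^Nw_k}
\le\frac{M}{\sqrt{2\sigma R}}\cdot\frac{\sum_{k=1}^Np_k\gamma_k\Delta_k}{\sum_{k=1}^Nk^{m/2}}
\le\frac{MR}{\sqrt{2\sigma R}}\cdot\frac{p_N+\sum_{k=1}^Np_k/k}{\sum_{k=1}^Nk^{m/2}} .
\]
This is \eqref{bound}.
\end{proof}

The step sizes entered the proof only through \eqref{band}. We may therefore take $L_k=\|g_k\|_*$, which gives the Nesterov step size.

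\begin{corollary}\label{cor}
For every $m\ge-1$, the bound \eqref{bound} holds for all positive step sizes satisfying \eqref{band}, whether or not they are monotone. These include \eqref{steps} and, if no $g_k$ vanishes, $\gamma_k=\sqrt{2\sigma R}/(\|g_k\|_*\sqrt{k})$. In particular, taking $m=0$ and using $\sum_{k=1}^Nk^{-1/2}\le2\sqrt N$, all such step sizes give
\[
f\Big(\frac1N\sum_{k=1}^Nx^k\Big)-f(x^*)\le3\sqrt{\frac{R}{2\sigma N}}\,\max_{1\le k\le N}\|g_k\|_* .
\]
\end{corollary}

\begin{remark}
For the Nesterov step size, the bounds given in \cite{Xia,Gliding} for an average of all the iterates correspond to $m=-1$ and have order $\log N/\sqrt N$. Corollary \ref{cor} gives $O(M/\sqrt N)$ for every fixed $m>-1$.
\end{remark}

\begin{remark}
Yuan and Alkousa \cite{YA} observed that the analysis in \cite{Alkousa} does not apply to $\gamma_k=\sqrt{2\sigma}/(\|g_k\|_*\sqrt k)$, because this sequence can increase, and they changed the step size to repair it. The optimal rate for the plain average holds without this change. Indeed, for this rule our proof applies with $1/k$ in place of $R/k$ in \eqref{onestep} and $\sqrt{2\sigma}$ in place of $\sqrt{2\sigma R}$ in \eqref{sandwich}. For $m=0$ it gives the bound $(R+2)M/\sqrt{2\sigma N}$.
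\end{remark}

\section{Convergence analysis for the constrained composite problem}

For completeness, we also derive the composite result of \cite{YA}. Let $h:Q\to[0,\infty)$ be convex and continuous, let $x^*$ now minimize $F=f+h$ over $Q$, and replace \eqref{md} by\footnote{Algorithm 2 of \cite{YA} is printed with $h(x)/\gamma_k$ in place of $h(x)$. The iteration analyzed in the proof there is \eqref{cmd}, as in \cite{Alkousa}.}
\begin{equation}\label{cmd}
x^{k+1}=\arg\min_{x\in Q}\Big\{\langle g_k,x\rangle+h(x)+\frac{1}{\gamma_k}V_\psi(x,x^k)\Big\},\qquad g_k\in\partial f(x^k).
\end{equation}
One step now controls $f(x^k)+h(x^{k+1})-F(x^*)$, which may be negative. Here we therefore follow \cite{Alkousa,YA} in using monotonicity, and \eqref{sandwich} only shortens the estimates.

\begin{theorem}[{\cite[Theorem 2]{YA}}]
Fix $a\in[0,1]$ and $-1\le m\le0$, run \eqref{cmd} with the step sizes \eqref{steps}, and define $M$ and $\widehat x$ as in Theorem \ref{main}. Then
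\[
F(\widehat{x})-F(x^*)\le M\sqrt{\frac{R}{2\sigma}}\cdot
\frac{N^{\frac{m+1}{2}}+\sum_{k=1}^Nk^{\frac{m-1}{2}}}{\sum_{k=1}^Nk^{\frac m2}}
+\Big(\frac{\|g_1\|_*}{M}\Big)^m\frac{h(x^1)}{\sum_{k=1}^Nk^{\frac m2}} .
\]
\end{theorem}

\begin{proof}
Keep the notation of the previous proof. Since $x^{k+1}$ minimizes $\Phi+\gamma_kh$ and $h$ is convex, the right-hand side of \eqref{phi} is at least $\gamma_k(h(x^{k+1})-h(x^*))$. Thus \eqref{onestep} becomes
\[
\gamma_k\big(F(x^k)-F(x^*)\big)\le V_k-V_{k+1}+\frac Rk+\gamma_k\big(h(x^k)-h(x^{k+1})\big).
\]
Multiply by $q_k=w_k/\gamma_k$ and sum. The step sizes \eqref{steps} are non-increasing and $w_k$ is proportional to $\gamma_k^{-m}$, so $q_k$ is non-decreasing and $w_k$ is non-increasing. Hence \eqref{telescope} holds with $q_k$ in place of $p_k$, and, since $h\ge0$, the terms containing $h$ add up to at most $w_1h(x^1)$. Therefore
\[
\sum_{k=1}^Nw_k\big(F(x^k)-F(x^*)\big)\le R\Big(q_N+\sum_{k=1}^N\frac{q_k}{k}\Big)+w_1h(x^1).
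\]
Here $w_1=(\|g_1\|_*/M)^m$, while \eqref{sandwich} gives $q_k\le Mp_k/\sqrt{2\sigma R}$ and $w_k\ge k^{m/2}$. Divide by $\sum_{k=1}^Nw_k$ and apply Jensen's inequality.
\end{proof}

\section*{Conclusion}

The weak ergodic bound for the Lipschitz-free mirror descent method follows from the classical one-step inequality, one telescoping sum with fixed multipliers, and the fact that $1\le t^\theta\le t$ for $t\ge1$ and $0\le\theta\le1$. For the non-composite problem, the running maximum in the step size matters only because it keeps $L_k$ between $\|g_k\|_*$ and $M$, and any other rule with this property has the same guarantee.

\end{document}
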